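# A short proof of consistency for minimum variance deconvolution when the error distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2016) estimate a distribution, observed with additive noise whose characteristic function is positive but unknown, by minimising variance subject to fitting the phase function. We give a short, self-contained proof of their general consistency theorem, which assumes a finite fourth moment, a unique minimum variance solution and a grid able to approximate that solution. The proof reduces to the fact that a continuous function on a compact set is small only near its zeros. We take the approximating distribution in their hypothesis to obey the same moment constraint as the estimator, and show that the theorem is false otherwise. The argument also gives a version without moment conditions on the data and, for finitely many atoms and under lower bounds on the characteristic function and the criterion, the root-$n$ rate for a modified estimator.

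**Some Key Words:** characteristic function, errors-in-variables, Lévy metric, minimum distance estimation, phase function.

**Short title:** Consistency of minimum variance deconvolution.

## 1 Introduction

Suppose that the distribution $F_X$ of $X$ is to be estimated from independent copies of $W=X+U$, where the error $U$ is independent of $X$ and its distribution is unknown. If the characteristic function of $U$ is positive, then those of $W$ and $X$ have the same argument, or phase. Delaigle and Hall (2016), referred to below as DH, proposed to search for the distribution of least variance whose phase approximately matches that of the data. Their central claim, that this procedure is consistent for discrete and continuous distributions alike, is their Theorem 7. We regard it as their main theorem, and it is the result we prove.

The apparent difficulty is that the phase is a ratio, whose denominator may be tiny for the distributions being fitted. That denominator need never be estimated. Multiplying by it can only decrease the fitting criterion, and makes the criterion continuous under weak convergence. Adding the excess variance then produces a single function whose only zero is the target, and which is visibly small at the estimator. The whole proof is the two steps of Appendix A.1. It uses no expansions, no subsequences of random distributions, and neither of the rate conditions that DH place on the characteristic function of $W$ and on the weight function.

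One hypothesis has to be made explicit. DH minimise subject to a fourth moment constraint, and assume that some distribution on their grid approximates the target. They do not say that this distribution obeys the constraint. We require that it does, and Theorem 4 shows that the estimator can be inconsistent if it does not.

Proving consistency by compactness goes back to Wald (1949); see also van der Vaart (1998, Theorem 5.7). Nghiem et al. (2018) applied the latter theorem to a finite-dimensional phase function estimator. Gassiat et al. (2020) and Capitao-Miniconi and Gassiat (2022) used contrasts with a unique zero for multivariate deconvolution with unknown noise. Clearing the denominator of the phase appears, as a numerical device, in section 4.1 of DH and in Nghiem and Potgieter (2018); here it serves to bound the unmodified criterion from below. The inequality $T_0(\hat p)\le 2\hat t+\delta_n$, rederived below, is from Appendix A.4 of DH. The only earlier proof of their Theorem 7 that we know of is in their supplementary file. We have not had access to that file, so our comparisons are with their main text and its appendix.

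Section 2 sets out the assumptions and section 3 the estimator. The main theorem is stated in section 4.1, followed by three complements on which it does not depend. All proofs are in the appendix.

## 2 Model and main assumptions

### 2.1 Model for the data

We observe independent copies $W_1,\ldots,W_n$ of $W=X+U$, with $X$ and $U$ independent. Characteristic functions are denoted by $\phi$, with a variable or a distribution as subscript. Let $w$ be a weight function, and assume that

$$\phi_U\ge0,\qquad \phi_W \text{ has no real zeros},\qquad w \text{ is positive, continuous and integrable.}\tag{2.1}$$

This is implied by conditions (2.1) and (6.1) of DH, which also ask for a polynomial lower bound on $|\phi_W|$ and exponential decay of $w$.

### 2.2 Assumption on the target distribution

For a distribution $F$, let $v(F)\in[0,\infty]$ be its variance and $\rho_F=\phi_F/|\phi_F|$ its phase function, with $\rho_F=1$ where $\phi_F=0$. By (2.1), the phase function of $X$ is $\rho_X=\phi_W/|\phi_W|$. Let $\mathcal D_X$ be the class of $F$ such that $\phi_F=|\phi_F|\,\rho_X$ almost everywhere. Following DH, we assume that

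$$v \text{ has a finite minimum } v_0 \text{ over } \mathcal D_X,\text{ attained at exactly one distribution } F_X^0.\tag{2.2}$$

Finiteness is automatic when $E(W^4)<\infty$, since $F_W\in\mathcal D_X$. The target is $F_X^0$, which equals $F_X$ under the identifying assumption (2.3) of DH. We write $L$ for the Lévy metric, which metrises weak convergence.

## 3 Methodology

We recall the estimator of DH. Put $\|g\|^2=\int|g(t)|^2w(t)\,dt$ and

$$\hat\phi_W(t)=\frac1n\sum_j e^{itW_j},\qquad \hat\psi(t)=\frac1{n(n-1)}\sum_{j\ne k}e^{it(W_j-W_k)}.$$

The empirical and population criteria are

$$T(F)=\big\|\hat\phi_W-|\hat\psi|^{1/2}\rho_F\big\|^2,\qquad T_0(F)=\big\|\phi_W-|\phi_W|\,\rho_F\big\|^2 .$$

Let $x_1,\ldots,x_m$ be a grid, which may depend on $n$ and on the data. A probability vector $p$ defines the distribution $F(\cdot\,|\,p)$ with mass $p_j$ at $x_j$, and we write $T(p)$, $T_0(p)$ and $v(p)$ accordingly. Let $\hat t$ and $\delta_n$ be positive, possibly random, and such that

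$$P\Big\{\sup_p|T(p)-T_0(p)|\le\hat t\Big\}\to1,\qquad \hat t+\delta_n\to0\ \text{ in probability.}\tag{3.1}$$

This is condition (6.4) of DH, together with their requirement that $\delta_n\to0$.

Fix $C\ge1$, and call $p$ *admissible* if it obeys the constraint in section 6.3 of DH:

$$\sum_j p_j\,x_j^4\le C\,n^{-1}\sum_j W_j^4.\tag{3.2}$$

The estimator is $\widehat F_X=F(\cdot\,|\,\hat p)$, where

$$\hat p \text{ minimises } v(p) \text{ over admissible } p \text{ with } T(p)\le\hat t+\delta_n.\tag{3.3}$$

The characteristic function of $F(\cdot\,|\,p)$ has only isolated zeros, so $T(p)$ is continuous by dominated convergence. Hence the minimum is attained whenever the set in (3.3) is nonempty.

## 4 Large-sample properties

### 4.1 General consistency of $\widehat F_X$

The condition on the grid, (6.6) of DH, is that there exist probability vectors $p^0=p^0(n)$ such that

$$L\{F(\cdot\,|\,p^0),F_X^0\}\xrightarrow{P}0,\qquad P\big[\,p^0\text{ is admissible and }\min\{T(p^0),T_0(p^0)\}\le\delta_n\big]\to1.\tag{4.1}$$

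DH use $T$ in their display and $T_0$ in the text introducing it; the minimum covers both. Admissibility is discussed in section 4.3.

**Theorem 1** (Theorem 7 of DH). *If $E(W^4)<\infty$ and* (2.1), (2.2), (3.1) *and* (4.1) *hold, then $\widehat F_X$ exists with probability converging to 1, and $L(\widehat F_X,F_X^0)\to0$ in probability.*

The proof is in Appendix A.1. A few more lines, in Appendix A.2, remove the fourth moments when the variance of $p^0$ is controlled directly. This allows Cauchy errors, for example.

**Theorem 2.** *Assume* (2.1), (2.2) *and* (3.1), *and define $\widehat F_X$ by* (3.3) *without the constraint* (3.2). *Suppose there exist $p^0=p^0(n)$ with $v(p^0)\le v_0+o_p(1)$ and $P[\min\{T(p^0),T_0(p^0)\}\le\delta_n]\to1$. Then $L(\widehat F_X,F_X^0)\to0$ in probability.*

### 4.2 Root-$n$ consistency in the discrete case

In Theorem 5 of DH the atoms are fitted as well as their masses. Given a constant $B$ and an integer $m\le B$, let $\Theta_m$ be the compact set of $\theta=(p,x)$, where $p$ is a probability vector of length $m$ and $-B\le x_1\le\cdots\le x_m\le B$. We use $\theta$ also for the distribution it defines. Assume that:

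> (a) $F_X^0=F_X$ has exactly $m^0\le B$ atoms, and parameter $\theta^0\in\Theta_{m^0}$; (b) $|\phi_X(t)|\ge c\,(1+|t|)^{-b}$ for all $t$; (c) $T_0(\theta)\ge c\,|\theta-\theta^0|^2$ for $\theta\in\Theta_{m^0}$ near $\theta^0$. Here $b,c>0$ are constants. (4.2)

These are the conditions (6.2) of DH, with (c) as our interpretation of their informally stated quadratic condition.

DH choose $m$ by comparing fitted variances. Read literally, their rule returns a point mass, because $m=1$ gives variance zero. We therefore modify it. Let $\tilde v$ be the least variance among $\theta\in\bigcup_{m\le B}\Theta_m$ with $T(\theta)\le n^{-1/2}$. Let $\hat\theta_m$ minimise $T$ over $\{\theta\in\Theta_m:v(\theta)\le\tilde v+1/\log n\}$, and let $\hat m$ be the least $m$ with $T(\hat\theta_m)\le n^{-1/2}$.

**Theorem 3.** *Under* (2.1), (2.2) *and* (4.2), *the modified estimator satisfies $P(\hat m=m^0)\to1$ and $\hat\theta_{\hat m}=\theta^0+O_p(n^{-1/2})$.*

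See Appendix A.3. There the stochastic expansions of DH are replaced by the triangle inequality, as is usual in minimum distance estimation (Wolfowitz, 1957).

### 4.3 The role of admissibility

**Theorem 4.** *Theorem 1 is false if $p^0$ in* (4.1) *is not required to be admissible. There is an example satisfying all its other assumptions, with $F_X^0=F_X$, $|\phi_W|\ge\frac13$ and $w(t)=e^{-|t|}$, in which $\widehat F_X$ exists with probability converging to 1 but is not consistent.*

The example, given in Appendix A.4, therefore also meets the stronger condition (6.1) of DH.

## A Appendix

### A.1 Proof of Theorem 1

*Step 1. A continuous function with one zero.* Define

$$D(F)=\big\|\,|\phi_F|\,\phi_W-|\phi_W|\,\phi_F\big\|^2,\qquad \Psi(F)=D(F)+\max\{v(F)-v_0,\,0\}.$$

The integrand of $D$ is that of $T_0$ multiplied by $|\phi_F|^2\le1$, so $D\le T_0$. By (2.1), $D(F)=0$ exactly when $F\in\mathcal D_X$. Hence, by (2.2), $\Psi$ vanishes only at $F_X^0$.

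For $M<\infty$, the set $\mathcal K_M=\{F:\int x^4\,dF\le M\}$ is tight by Markov's inequality and closed by Fatou's lemma, so it is compact under $L$. On this set $D$ is continuous by dominated convergence, and $v$ is continuous because $x^2$ is uniformly integrable. Therefore, for each $\epsilon>0$,

$$\inf\big\{\Psi(F):F\in\mathcal K_M,\ L(F,F_X^0)\ge\epsilon\big\}>0.\tag{A.1}$$

*Step 2. Its value at the estimator.* Take $M=C\,E(W^4)+1$. With probability converging to 1, the events in (3.1) and (4.1) occur and, by the law of large numbers, every admissible distribution lies in $\mathcal K_M$. Then $T(p^0)\le\hat t+\delta_n$, so $p^0$ competes in (3.3). Thus $\hat p$ exists, $\widehat F_X\in\mathcal K_M$ and $v(\hat p)\le v(p^0)$. Also $T_0(\hat p)\le T(\hat p)+\hat t\le2\hat t+\delta_n$. Since $D\le T_0$,

$$\Psi(\widehat F_X)\le2\hat t+\delta_n+\max\{v(p^0)-v_0,\,0\}.\tag{A.2}$$

As $\mathcal K_M$ is closed and $v$ is continuous on it, (4.1) gives $v(p^0)\to v_0$ in probability. So $\Psi(\widehat F_X)\to0$ in probability, and (A.1) yields $P\{L(\widehat F_X,F_X^0)\ge\epsilon\}\to0$. ∎

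### A.2 Proof of Theorem 2

Inequality (A.2) holds as before. It therefore suffices to show that any deterministic sequence with $\Psi(F_k)\to0$ converges weakly to $F_X^0$.

Write $\phi_k=\phi_{F_k}$. Centring $F_k$ shows that $1-|\phi_k(t)|\le\frac12v(F_k)\,t^2$, and so

$$|1-\phi_k|\le|1-\rho_X|+\tfrac12v(F_k)\,t^2+\big|\,|\phi_k|\,\rho_X-\phi_k\big|.$$

The last term tends to 0 in $L^2[-1,1]$, because $D(F_k)\to0$ and $|\phi_W|^2w$ is bounded away from zero on that interval. By the standard truncation inequality, for $0<u\le1$,

$$\limsup_k\int_{|x|>2/u}dF_k\le\limsup_k\frac1u\int_{-u}^u|1-\phi_k|\le2\sup_{|t|\le u}|1-\rho_X(t)|+\tfrac13v_0u^2 .$$

The right side tends to 0 with $u$, so the sequence is tight. Any limit point $F$ has $D(F)=0$ by dominated convergence, and $v(F)=\frac12\iint(x-y)^2\,dF(x)\,dF(y)\le v_0$ by Fatou's lemma. Hence $F=F_X^0$. ∎

### A.3 Proof of Theorem 3

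*Step 1. Uniform approximation of $T$.* The identity $\hat\psi=|\hat\phi_W|^2-(1-|\hat\phi_W|^2)/(n-1)$ shows that $|\hat\psi|^{1/2}$ and $|\hat\phi_W|$ differ by at most $(n-1)^{-1/2}$. Since $|\rho_F|=1$ and $E\|\hat\phi_W-\phi_W\|^2\le\|1\|^2/n$, the triangle inequality gives

$$\sup_F\big|T(F)^{1/2}-T_0(F)^{1/2}\big|\le\Delta\equiv2\|\hat\phi_W-\phi_W\|+\frac{\|1\|}{(n-1)^{1/2}}=O_p(n^{-1/2}).\tag{A.3}$$

This step uses only (2.1). As $T_0$ is bounded, it also gives $\sup_F|T-T_0|=O_p(n^{-1/2})$.

*Step 2. A lower bound for the variance.* We show that, for some $B_1,\alpha>0$,

$$v(\theta)\ge v_0-B_1T_0(\theta)^\alpha\quad\text{for all }\theta\in\Theta_m,\ m\le B.\tag{A.4}$$

The function $Q(\theta)=\int_{-1}^1\{\mathrm{Im}(\phi_\theta\bar\phi_X)\}^2\,dt$ is real analytic. It is at most a constant multiple of $T_0(\theta)$, because $|\mathrm{Im}(\phi_\theta\bar\phi_X)|\le|\rho_\theta-\rho_X|$.

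Suppose $Q(\theta)=0$. By analyticity in $t$, $\phi_\theta/\phi_X$ is real on the whole line, and differentiating at 0 shows that $\theta$ and $F_X$ have the same mean. For $\sigma>0$, the real function $s(t)=e^{-\sigma^2t^2/2}\phi_\theta(t)/\phi_X(t)$ is bounded, by (4.2)(b). So, for small $\lambda>0$, the mixture with characteristic function $(1-\lambda+\lambda s)\phi_X$ lies in $\mathcal D_X$. Its variance, $(1-\lambda)v_0+\lambda\{v(\theta)+\sigma^2\}$, is at least $v_0$. Since $\sigma$ is arbitrary, $v(\theta)\ge v_0$.

Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4) states that, if $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set and $g$ vanishes wherever $f$ does, then $|g|\le\text{const.}\,|f|^\alpha$ for some $\alpha>0$. Taking $f=Q$ and $g=\max(v_0-v,0)$ on each polytope $\Theta_m$ gives (A.4).

*Step 3. Consistency and rate.* Work on the event $\Delta\le n^{-1/4}$, whose probability converges to 1. By (A.3), $T(\theta^0)\le\Delta^2\le n^{-1/2}$, and $T\le n^{-1/2}$ implies $T_0\le4n^{-1/2}$. With (A.4), this gives $\tilde v\le v_0\le\tilde v+1/\log n$ for large $n$. Hence $\theta^0$ competes in the definition of $\hat\theta_{m^0}$, so that $T(\hat\theta_{m^0})\le\Delta^2$ and $\hat m\le m^0$.

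Moreover $\Psi(\hat\theta_{\hat m})\le4n^{-1/2}+1/\log n$. By (A.1) with $M=B^4$, the fitted distribution converges to $F_X$. The only point of the compact disjoint union $\bigcup_{m\le m^0}\Theta_m$ that represents $F_X$ is $\theta^0$. Therefore $P(\hat m=m^0)\to1$ and $\hat\theta_{m^0}\to\theta^0$ in probability. Finally, (4.2)(c) and (A.3) show that, with probability converging to 1,

$$c^{1/2}\,|\hat\theta_{m^0}-\theta^0|\le T_0(\hat\theta_{m^0})^{1/2}\le T(\hat\theta_{m^0})^{1/2}+\Delta\le2\Delta.\qquad∎$$

### A.4 Proof of Theorem 4

We use a grid with a distant gap, which forces every good fit near $F_X$ to have a large fourth moment. Take $U=0$, $C=3$ and $P(X=k)=2^{-k-1}$ for $k\ge0$. Then $\phi_X(t)=(2-e^{it})^{-1}$, $v(F_X)=2$, $E(X^4)=75$ and $E(X+1)^4=150$. The right side of (3.2) converges to 225.

*Step 1. Verification of* (2.2). Let $Y$ have distribution $F\in\mathcal D_X$ and be independent of $X$. Then $Z=Y-X$ is symmetric and $\phi_Y=(2-e^{-it})\phi_Z$. That is,

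$$P(Y\in A)=2P(Z\in A)-P(Z\in A+1)\quad\text{for Borel sets }A.\tag{A.5}$$

Put $x_-=\max(-x,0)$ and $r(x)=4x_-^2-2(x+1)_-^2$, so that $r$ is positive for $x<0$ and zero otherwise. The even part of $2r(x)-r(x-1)$ is $x^2-4$. If $v(F)<\infty$, (A.5) therefore gives $E\,r(Y)=E(Z^2)-4=v(F)-2$. Hence $v(F)\ge2$, with equality only if $Y\ge0$.

In the case of equality, $P(Z\in A+1)=2P(Z\in A)$ for $A\subseteq(-\infty,0)$. Together with symmetry, this shows first that $Z$ has no mass in $(-1,0)$, and then that $Z$ is integer valued with $P(Z=k)\propto2^{-|k|}$. This determines $F$, so (2.2) holds with $F_X^0=F_X$.

*Step 2. Two members of $\mathcal D_X$ that avoid a gap.* For a large integer $a$, choose the integer $R$ so that $\gamma=2^{a-2R}$ satisfies $2000\le\gamma a^4<8000$. Then $R\sim a/2$. Put $N=1000$, and let $\mathcal G_a$ consist of the multiples of $1/N$ other than the integers $R,\ldots,a-1$. Define

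$$s_a(t)=\frac{1+2\gamma\cos at-2^{1-R}\cos Rt}{1+2\gamma-2^{1-R}},$$

which converges uniformly to 1 as $a\to\infty$. Then $s_a\phi_X$ is the Fourier transform of a measure $G_a$ on the integers, of total mass 1, whose mass at $k$ is proportional to

$$2^{-k}\big\{4^{-R}I(-a\le k<-R)+I(0\le k<R)+4^{a-R}I(k\ge a)\big\}.$$

So $G_a$ is a member of $\mathcal D_X$ supported on $\mathcal G_a$, and $G_a\to F_X$. Discarding the negative term in the numerator of $s_a$ shows that $\int x^4\,dG_a\le75+2\gamma a^4+o(1)\le16075+o(1)$.

Next let $J,J'$ be independent and uniform on $\{1,\ldots,N\}$. Let $S$, independent of $X$, have the distribution of $(J-J')/N$ given $J\ne J'$. Then $0<|S|<1$, and $\phi_S\ge-1/(N-1)$ because $\phi_{J-J'}\ge0$. Put

$$H_a=(2/N)\,G_a+(1-2/N)\,F_{X+S}.$$

For large $a$ we have $\phi_{H_a}/\phi_X\ge(2s_a-1)/N\ge1/(2N)$. So $H_a$ is also a member of $\mathcal D_X$ supported on $\mathcal G_a$. Its fourth moment is at most $32.15+150+o(1)<200$.

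*Step 3. The cost of the gap.* Suppose $F\in\mathcal D_X$ is supported on $\mathcal G_a$ and has mass at least $\frac14$ at 0. Put $g_k=P(Z=k)$. By (A.5) and symmetry, $g_0\ge\frac18$, $g_{k+1}\ge\frac12g_k$ for all $k$, and $g_{k+1}=2g_k$ for $R\le k<a$. Thus $g_a\ge\gamma/8$, and since $Y\ge Z$, we obtain $E(Y^4)\ge250$.

Consequently $D$ has no zero on the compact set of distributions on $\mathcal G_a$ with mass at least $\frac14$ at 0 and fourth moment at most 240. It is therefore bounded below there by some $\eta_a>0$.

*Step 4. Inconsistency.* Take $\hat t=\delta_n=n^{-1/3}$, so that (3.1) holds by Step 1 of Appendix A.3. Let $a=a(n)\to\infty$ so slowly that $a\le n/2$ and $\eta_a>3n^{-1/3}$ for large $n$. Use the grid $\mathcal G_a\cap[-n,n]$, and let $p^0$ and $p^1$ be $G_a$ and $H_a$ conditioned on $[-n,n]$.

Conditioning removes mass $O(2^{-n/2})$, and the characteristic functions of $G_a$ and $H_a$ have modulus at least $1/(6N)$. Hence $T_0(p^0)$ and $T_0(p^1)$ are $O(2^{-n})$. By (A.3), the bound $E(\Delta^4)=O(n^{-2})$ and the Borel–Cantelli lemma, almost surely $T(p^0)$ and $T(p^1)$ are also at most $\delta_n$ for all large $n$. So $p^0$ satisfies every part of (4.1) except admissibility.

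With probability converging to 1, $p^1$ is admissible, so $\widehat F_X$ exists; its fourth moment is at most 240; and $D(\widehat F_X)\le T_0(\hat p)\le3n^{-1/3}<\eta_a$. By Step 3, its mass at 0 is then below $\frac14$, whereas that of $F_X$ is $\frac12$. Both distributions are supported on the fixed lattice $N^{-1}\mathbb Z$, so $\widehat F_X$ is not consistent. ∎
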